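\documentclass[aps,prb,amssymb,amsfonts,floatfix]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\sO}{{\mathcal O}^*}
\newcommand{\mO}{{\mathcal O}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}

\begin{document}

\title{Exact Pairwise Optimization Faster than Grover Search\\ with Linearly Many Qubits and No QRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that an exact ground state of any Ising model on $N$ spins, with $\ell$-bit integer couplings and fields, can be found with bounded error in quantum time $2^{(1/2-c)N}{\rm poly}(N,\ell)$, for an absolute constant $c>0$. No assumption is made on the interaction graph, the degeneracy, or the number of low energy states. The algorithm uses $\mO(N+\ell)$ qubits and no quantum random access memory, and the time counts every gate and every classical step. It does use an exponentially large classical table, whose exponent can be made as small as desired by reducing $c$. The corresponding statement holds for weighted MAX-2-CSP over any fixed alphabet. The proof turns an abundance of low energy states, which is the obstacle for the short path algorithm, into a table of moves that nearly do not interact. The constant $c$ is extremely small, and we do not treat terms involving three or more spins.
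\end{abstract}
\maketitle

\section{Introduction}
Grover search\cite{grover,dh} finds a ground state of the Ising Hamiltonian
\be
\label{ising}
H_Z=\sum_{i<j}J_{ij}Z_iZ_j+\sum_i h_iZ_i
\ee
on $N$ spins in time $2^{N/2}$, up to polynomial factors. It makes no use of the form of $H_Z$. Hastings\cite{short} pointed out that no quantum algorithm was known to lower the constant $1/2$ in this exponent for general couplings. His short path algorithm does lower it, for polynomially bounded weights, provided that $H_Z$ has few low energy states and obeys a degeneracy condition.

Later work weakened these hypotheses without removing them. Ref.~\onlinecite{weaker} drops the condition on low energy states for a family of Ising models, but its improvement to the constant vanishes as $N$ grows. Dalzell, Pancotti, Campbell and Brand\~ao\cite{dalzell} obtain a constant improvement for several families of instances. For a general quadratic objective they obtain a dichotomy: either there is a speedup, or random sampling finds an approximate solution. Refs.~\onlinecite{lgt,tilted} give classical and quantum algorithms under conditions of the same kind.

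Classical algorithms do not reach the Grover exponent either. Williams\cite{williams} solves the problem with small weights in time about $2^{\omega N/3}$, where $\omega$ is the exponent of matrix multiplication. Recent work gives exponential savings over brute force for large weights\cite{avw} and for terms of higher degree\cite{hyper}, and sparse instances with small weights can now be solved in subexponential time\cite{ring}. For dense MAX-CUT, however, the best exponent recorded in Ref.~\onlinecite{ring} is slightly below $3N/4$.

The short path algorithm has the virtue of needing few qubits. Many other quantum algorithms for exponential time problems\cite{dp} assume quantum random access memory (QRAM), which reads an exponentially large table in superposition at negligible cost. This is a strong assumption\cite{qram}, and it can account for the whole speedup. Scanning a table of $M$ entries with ordinary gates costs about $M$, while shrinking a Grover search by a factor $M$ saves only $\sqrt M$.

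In this paper we lower the exponent for every Hamiltonian of the form (\ref{ising}), with no QRAM and with the same order of qubits as plain Grover search.

\subsection{Problem Definition}
Fix an integer $q\geq2$. There are $N$ sites, each holding one of $q$ symbols. A \emph{state} is an assignment $z$ of symbols to all sites, and its energy is
\be
\label{energy}
E(z)=\sum_{i<j}f_{ij}(z_i,z_j)+\sum_i f_i(z_i).
\ee
The $f_{ij},f_i$ are arbitrary tables of integers of absolute value at most $2^\ell$. The task is to find a state of minimum energy $E_0$. The value $E_0$ is not given.

This problem is weighted MAX-2-CSP. The case $q=2$ is Eq.~(\ref{ising}), and contains weighted MAX-CUT and MAX-2-SAT. Since the weights may be exponentially large, linear equations among the variables can be imposed by adding a large multiple of their squared residuals. Thus maximum bisection and Subset Sum are also special cases.

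A classical computer applies one- and two-qubit gates and measurements to a quantum register. \emph{Time} is the number of these operations plus the number of classical steps. Classical data can affect the register only by determining which operations are applied. Restricting to a finite universal gate set costs a polynomial factor.

We write $\sO(\cdot)$ for bounds that omit factors polynomial in $N$ and $\ell$. All implied constants may depend on $q$. Logarithms are to base $2$.

\subsection{Main Results}
The parameter $K$ in the following theorem trades classical memory against speedup.

\begin{theorem}
\label{main}
For every $q\geq 2$ there is a constant $C_q$ with the following property. Given an energy function (\ref{energy}) and an integer $1\leq K\leq N/C_q$, one can find a ground state with probability at least $2/3$ in time
$$\sO\bigl(q^{N/2}\,2^{-K}\bigr),$$
using $\mO(N+\ell)$ qubits, no QRAM, and $\sO(2^{C_qK})$ bits of classical memory.
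\end{theorem}

Taking $K$ to be a small multiple of $N$ gives:

\begin{corollary}
\label{cor}
For every $q\geq2$ and $\gamma>0$ there is a $c>0$ such that weighted MAX-2-CSP over $q$ symbols can be solved with bounded error in time $\sO(q^{(1/2-c)N})$, using $\mO(N+\ell)$ qubits, no QRAM, and $\sO(2^{\gamma N})$ bits of classical memory.
\end{corollary}

For $q=2$ this settles the question raised in the introduction of Ref.~\onlinecite{short}. It also shows that, for pairwise interactions, the approximate branch of the dichotomies in Refs.~\onlinecite{short,dalzell} can be dispensed with. We know of no earlier published bound $\sO(2^{(1/2-c)N})$ that holds for all instances, even for unweighted MAX-CUT.

Three limitations should be kept in mind. The short path algorithm applies to terms of any fixed degree, and ours only to degree two. The short path algorithm runs in polynomial space, while ours has few qubits but a large classical memory. Finally, the constant is of no practical use: for $q=2$ our proof gives $1/c$ of roughly $2^{2^{2^{5000}}}$.

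\subsection{Outline}
Much of the short path speedup comes from a classical mechanism\cite{lgt}: filter the states by energy, then search the neighborhood of each survivor. This helps if the neighbors of the ground state pass the filter much more often than random states do. To see how it can fail, consider $E=(\sum_i w_iZ_i-s)^2$ with large random $w_i$. Flipping a constant fraction of the spins of the ground state at random raises the energy to a constant fraction of its typical value. A filter that passes these neighbors passes a constant fraction of all states. The useful moves here are the rare ones that nearly preserve $\sum_iw_iZ_i$. We will compute suitable moves in advance, for a general $E$, and write them into the circuit.

We choose an energy threshold $\theta$ below which lies a fraction $2^{-\Theta(K)}$ of the states. This set is small enough to serve as a filter and large enough to be highly structured. Using four replicas, we extract from it three families of moves, on disjoint sets of sites, whose mutual interactions are small compared to $\theta-E_0$.

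These moves come from typical low energy states, and need not apply to the ground state at all. A counting argument shows that the states to which few of them apply are exceptional, and can be searched directly.

For a ground state that is not exceptional there are two cases. If many moves keep its energy below $\theta$, then filtering followed by a scan of the table wins, because the scan costs no more than the filter. If few do, then the three families can be undone independently of one another. The three scans add in cost while their gains multiply, and this also wins.

Several ingredients come from earlier work. Hiding the scan of a classical table behind the cost of a quantum filter is due to Chailloux, Naya-Plasencia and Schrottenloher\cite{cns}. Helm and May\cite{hm} combined it with the representation technique\cite{hgj} to beat Grover search with few qubits on random Subset Sum instances, under heuristic assumptions. Precomputed lists of short moves are familiar from lattice algorithms\cite{mv}. Adding the energies of replicas so that cross terms cancel is a classical device in correlation inequalities\cite{ginibre}. The moves are generated by a high power of the transverse field, the operator used in Ref.~\onlinecite{short}.

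Section \ref{alg} states the algorithm and theorem \ref{pre}, which describes its classical part. Section \ref{prim} gives the circuit primitives. Sections \ref{replica} and \ref{tables} prove theorem \ref{pre}, and section \ref{proof} proves theorem \ref{main}.

\section{The Algorithm}
\label{alg}
Identify a state with the vector in $\{0,1\}^{qN}$ that has a single $1$ at each site, marking its symbol. Then $E(z)=\frac12z^TJz+h^Tz$ for a symmetric matrix $J$ and a vector $h$. For all vectors $z,v,w$,
\be
\label{second}
E(z+v+w)-E(z+v)-E(z+w)+E(z)=v^TJw.
\ee
An assignment to a subset of the sites is a vector that vanishes on the other sites.

A \emph{move} is a difference of two assignments to the same set of sites. Its \emph{support} is the set of sites where it is nonzero. A move $v$ \emph{applies} to $z$ if $z+v$ is again an assignment. This holds exactly when $z$ has, at each site of the support, the symbol that $v$ removes. For a set $A$ of assignments, $A-A$ denotes the set of their differences.

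By increasing $K$ slightly and adjusting $C_q$, we may assume that $K$ is even and at least $6$. Set
\be
\label{Rdef}
\kappa=\lceil\log(8q^2)\rceil,\qquad R=2^{\kappa K},\qquad \rho=R^{-40}/100.
\ee
In particular $\kappa\geq5$ and $R\geq2^{30}$.

\begin{theorem}
\label{pre}
Let $N/K$ exceed a sufficiently large constant. There is a classical randomized procedure that takes $E$ and a threshold $\theta$, runs in time $\sO(2^{\mO(K)})$, and either fails or outputs the following for $k=1,2,3$:
\begin{itemize}
\item a set of sites $Y_k$, the three sets being disjoint;
\item a table $T_k$ of $\mO(R^{10})$ distinct moves supported in $Y_k$;
\item an integer $b_k\geq\kappa K$ with $b_k=\mO(K)$, and $L_k=\mO(1)$ disjoint \emph{windows} $W\subseteq Y_k$, each with at most $b_k$ sites and with a list $\Lambda_W$ of assignments to $W$.
\end{itemize}
Suppose that $t\equiv\theta-E_0>0$ and that at least a fraction $\rho$ of all states have $E\leq\theta$. Fix any state $z$. With probability at least $0.95$ the procedure does not fail and the following hold.
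\begin{itemize}
\item[1.] If $v\in T_k$ and $w\in T_{k'}$ with $k\neq k'$, then $|v^TJw|<t/4$.
\item[2.] For each $k$, the product of $|\Lambda_W|/q^{|W|}$ over the windows of $Y_k$ is at most $q^{-3b_k}$.
\item[3.] For each $k$, either $z|_W\in\Lambda_W$ for every window of $Y_k$, or at least $R^8$ moves of $T_k$ apply to $z$.
\end{itemize}
\end{theorem}

The procedure is not told $E_0$ or $z$. In the application, $z$ will be a ground state. The full method is algorithm \ref{full}. Every random choice inside a circuit is made by preparing a uniform superposition, so the circuits are unitary.

\begin{algorithm}
\caption{Exact Optimization with Precomputed Moves}
\label{full}
\begin{itemize}
\item[{\bf 1.}] Classically sample $R^{40}$ uniform states. Let $\theta$ be the lowest energy among them.

\item[{\bf 2.}] Run the procedure of theorem \ref{pre}. If it fails, go to step {\bf 4}.

\item[{\bf 3.}] Amplify each of the following seven circuits using lemma \ref{amp}, with the values of $p$ listed in section \ref{proof}.
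\begin{itemize}
\item[$\cA_k$:] On each window of $Y_k$, choose a random element of $\Lambda_W$. Choose the other symbols uniformly. (Omit this circuit if one of its lists is empty.)

\item[$\cB_k$:] Use lemma \ref{filter} with $\delta=10R^{-40}$ to produce a state $y$ biased toward $E<\theta$. Output the lowest energy state of the form $y-v+v'$ with $v,v'\in T_k$.

\item[$\cC$:] Choose a uniform state $y$ and uniform $j_1,j_2,j_3\in\{1,\ldots,R\}$. For each $k$, use lemma \ref{select} to find the $j_k$-th lowest state $y-v_k$ with $v_k\in T_k$. Output $y-v_1-v_2-v_3$.
\end{itemize}

\item[{\bf 4.}] Output the lowest energy state found in steps {\bf 1} and {\bf 3}.
\end{itemize}
\end{algorithm}

\section{Circuit Primitives}
\label{prim}
The first two lemmas are standard consequences of amplitude amplification\cite{bhmt}.

\begin{lemma}
\label{amp}
Suppose we are given $p>0$ and a circuit with $G$ gates on $\mO(N+\ell)$ qubits whose output register holds a state. There is a procedure that takes time $\sO(G/\sqrt p)$, uses $\mO(N+\ell)$ qubits, and returns a state. If the circuit outputs a ground state with probability at least $p$, the procedure returns a ground state with probability at least $0.99$.
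\begin{proof}
For a target $e$, amplify the outputs with $E\leq e$, stopping after $\mO(1/\sqrt p)$ uses of the circuit and its inverse. If $e\geq E_0$, these outputs have probability at least $p$, so one is found with constant probability\cite{bhmt}. Polynomially many repetitions make the failure probability exponentially small. Now do a binary search over the integers $|e|\leq N^22^\ell$, keeping the best state seen.
\end{proof}
\end{lemma}

\begin{lemma}
\label{filter}
Suppose at most a fraction $\delta\leq1/4$ of all states have $E<\theta$. A circuit with $\sO(\delta^{-1/2})$ gates on $\mO(N+\ell)$ qubits outputs each such state with probability at least $q^{-N}/(4\pi^2\delta)$.
\begin{proof}
Apply $m=\lfloor1/(4\sqrt\delta)\rfloor$ Grover iterations to the uniform superposition. Write the marked fraction as $\sin^2\phi$, so that $\phi\leq\frac\pi2\sqrt\delta$ and $(2m+1)\phi\leq\pi/2$. Each marked amplitude is multiplied by
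$$\frac{\sin((2m+1)\phi)}{\sin\phi}\geq\frac2\pi(2m+1)\geq\frac1{2\pi\sqrt\delta}.$$
\end{proof}
\end{lemma}

Keeping a running minimum while scanning a table is not reversible, and the obvious fix uses qubits for every entry. The next lemma avoids this by counting.

\begin{lemma}
\label{select}
Let $T$ be a nonempty classical table of $2^{\mO(N)}$ moves. For a state $y$, order the $v\in T$ for which $y-v$ is a state by increasing $E(y-v)$, breaking ties by position in $T$. There is a reversible circuit with $\sO(|T|)$ gates on $\mO(N+\ell)$ qubits that, given $y$ and an $\mO(N)$-bit integer $j\geq1$, writes $y-v$ to a fresh register. Here $v$ is the $j$-th move in the order, or $v=0$ if there is none.
\begin{proof}
Give each entry $v$ a key consisting of three fields: a leading bit that is $1$ if $y-v$ is not a state, the energy $E(y-v)$ shifted to be nonnegative (zero if $y-v$ is not a state), and the position of $v$. The keys are distinct integers of $\mO(N+\ell)$ bits. For each fixed $v$, the key can be computed from $y$ with polynomially many gates and $\mO(N+\ell)$ qubits, by adding the terms of Eq.~(\ref{energy}) one at a time.

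A \emph{pass} counts the keys below a value $x$ held in the register. For each entry in turn it computes the key, increments a counter if the key is below $x$, and uncomputes the key.

The $j$-th smallest key is the largest $x$ that has fewer than $j$ keys below it. We find its bits from the most significant down. For each bit, let $x$ consist of the bits already found, followed by a $1$ and then zeros. Run a pass, set the new bit to $1$ if the count is less than $j$, and run the pass backward to clear the counter.

Finally, copy $y$ to the output and go through $T$ once more. For each entry, subtract $v$ from the output if its key equals the one found and has leading bit $0$. In total there are $\mO(N+\ell)$ passes.
\end{proof}
\end{lemma}

\section{Noninteracting Moves from Low Energy States}
\label{replica}
In this section and the next we assume the hypotheses of theorem \ref{pre}. A \emph{frame} is a choice of two distinct symbols at each site, labelled $+1$ and $-1$. An assignment is \emph{binary} if it uses only these symbols. The \emph{density} of a set of binary assignments to $n$ sites is its size divided by $2^n$.

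\subsection{Four Replicas}
We first find three dense sets whose differences interact at the scale $t$.

\begin{lemma}
\label{four}
Let $n_1,n_2,n_3\leq N/8$ and suppose $6e^{-N/32}\leq\rho^4$. In time $\sO(\rho^{-4}2^{n_1+n_2+n_3})$, with probability at least $0.99$, one can find a frame, disjoint sets $Y_k$ of $n_k$ sites, and sets $A_k$ of binary assignments to $Y_k$ of density at least $\rho^4/4$, such that
\be
\label{coarse}
|v^TJw|\leq24t\qquad\text{for }v\in A_k-A_k,\quad w\in A_{k'}-A_{k'},\quad k\neq k'.
\ee
\begin{proof}
Choose a uniformly random frame. On binary states $\sigma\in\{\pm1\}^N$, the energy is a polynomial of degree at most two. Let $g(\sigma)$ be the indicator of $E(\sigma)\leq\theta$. A uniform binary state in a uniform frame is a uniform state, so the mean of $g$, averaged over frames, is at least $\rho$.

Choose $\sigma,u,u'\in\{\pm1\}^N$ uniformly and independently. The four \emph{replicas} are the sitewise products $\sigma,\ \sigma u,\ \sigma u',\ \sigma uu'$. For a given frame, the probability that all four have energy at most $\theta$ is
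$$\sum_{S}\hat g(S)^4\geq\hat g(\emptyset)^4,$$
where $\hat g(S)$ are the Fourier coefficients of $g$. By convexity, the average over frames is at least $\rho^4$.

Sort the sites into four classes by the value of $(u_i,u_i')$. Let $C_1,C_2,C_3$ be the classes other than $(+1,+1)$. By Hoeffding's inequality, all three have at least $N/8$ sites except with probability $3e^{-N/32}\leq\rho^4/2$.

A \emph{trial} chooses the frame and $\sigma,u,u'$, and stops if some $C_k$ has fewer than $N/8$ sites. Otherwise it lets $Y_k$ be the first $n_k$ sites of $C_k$ and holds $\sigma$ fixed outside $Y=Y_1\cup Y_2\cup Y_3$. It then lists the set $P$ of binary assignments to $Y$ for which all four replicas have energy at most $\theta$. Counting a stopped trial as density zero, the expected density of $P$ is at least $\rho^4/2$. So the density is at least $\rho^4/4$ with probability at least $\rho^4/4$. Among $\lceil20\rho^{-4}\rceil$ trials, one achieves this with probability at least $0.99$. Take such a trial, and let $A_k$ be the projection of $P$ onto $Y_k$. Its density is at least that of $P$.

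It remains to prove Eq.~(\ref{coarse}). Let $\overline E(\sigma)$ be the mean energy of the four replicas. A term $\sigma_i\sigma_j$ enters $\overline E$ multiplied by
$$\tfrac14(1+u_iu_j)(1+u_i'u_j'),$$
which vanishes unless $i$ and $j$ are in the same class. So, as a function of the assignments $y_k$ to $Y_k$,
\be
\overline E-E_0=e_0+e_1(y_1)+e_2(y_2)+e_3(y_3),
\ee
where we normalize each of $e_1,e_2,e_3$ to have minimum zero. Since $\overline E\geq E_0$ everywhere, $e_0\geq0$.

Every $y_k\in A_k$ extends to a point of $P$, where $\overline E\leq\theta$. Hence $e_0+e_k(y_k)\leq t$, and so $\overline E-E_0\leq3t$ on the whole product $A_1\times A_2\times A_3$. Each replica has energy at least $E_0$, so on this product
\be
0\leq E-E_0\leq4(\overline E-E_0)\leq12t.
\ee
By Eq.~(\ref{second}), $v^TJw$ is a sum of two such energies minus two others. This gives Eq.~(\ref{coarse}).
\end{proof}
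\end{lemma}

Remark: the bound does not involve the size of the couplings. This is why exponentially large weights cause no difficulty.

\subsection{Reducing the Interaction}
We need to improve the constant $24$ to one below $1/4$. A volume argument does this, at a cost that depends only on the dimension of the moves being protected.

\begin{lemma}
\label{refine}
Let $D$ be a set of moves spanning a space of dimension at most $d$. Let $A$ be a nonempty set of assignments with $|v^TJw|\leq24t$ for all $v\in A-A$ and $w\in D$. Without knowing $t$, in time $\sO(|A|^2|D|)$, one can find $U\subseteq A$ with $|U|\geq2^{-9d}|A|$ such that $|v^TJw|<t/4$ for all $v\in U-U$ and $w\in D$.
\begin{proof}
The seminorm $\Vert v\Vert=\max_{w\in D}|v^TJw|$ is a norm on a quotient space of dimension at most $d$. Compute the diameter $\Delta\leq24t$ of $A$. If $\Delta=0$, take $U=A$.

Otherwise, consider a maximal subset of $A$ whose mutual distances exceed $\Delta/200$. In the quotient, the balls of radius $\Delta/400$ around its points are disjoint and lie in a ball of radius $\Delta+\Delta/400$. So it has at most $401^d\leq2^{9d}$ points. By maximality, the balls of radius $\Delta/200$ around these points cover $A$.

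Hence some point of $A$ has at least $2^{-9d}|A|$ points of $A$ within distance $\Delta/200$. Find such a point by enumeration, and let $U$ consist of these neighbors. Its diameter is at most $\Delta/100<t/4$.
\end{proof}
\end{lemma}

\section{Short Tables of Moves}
\label{tables}
The set $U-U$ is far too large to scan. We need a small table drawn from it such that, for nearly every state, many entries apply. A move on at most $K$ sites applies to a fraction at least $q^{-K}$ of all states, regardless of the density of $U$. We will keep losses of this order, and compensate for low density by using more sites.

\subsection{Exceptional States}
We use the Karpovsky--Milman\cite{km} form of the Sauer--Shelah lemma, and include its short proof.

\begin{lemma}
\label{sauer}
Let $\Lambda$ be a set of assignments to $m$ sites. Suppose that on every set of $d=\lceil m/(2q)\rceil$ sites, some assignment is not the restriction of any element of $\Lambda$. Then $|\Lambda|\leq q^me^{-m/(8q)}$.
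\begin{proof}
For general $m,d$, let $F(m,d)$ be the largest size of a set that misses an assignment on every $d$ sites. Then $F(m,0)=0$, and $F(0,d)=1$ for $d\geq1$.

Delete the last site. At most $F(m-1,d)$ assignments remain, and at most $F(m-1,d-1)$ of them had all $q$ extensions in the set. So $F(m,d)\leq(q-1)F(m-1,d)+F(m-1,d-1)$, and by induction
$$F(m,d)\leq\sum_{j<d}\binom mj(q-1)^{m-j}.$$
The right side is $q^m$ times the probability that a binomial variable with parameters $m$ and $1/q$ is less than $d$. For the stated $d$, this means less than half its mean. The Chernoff bound gives the result.
\end{proof}
\end{lemma}

\subsection{A Distribution on Moves}
\begin{lemma}
\label{moves}
Let $a$ be a positive integer and let $b=2^{5a+24\kappa}K$. Let $U$ be a set of binary assignments to a block of $b$ sites, with density $\alpha\geq2^{-aK}$. In time $2^{\mO(b)}$ one can compute a subset $W$ of the block with $|W|\geq2^{-a}b$, and a probability distribution $\mu$ on the moves of $U-U$ supported in $W$, such that:
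\begin{itemize}
\item[1.] Every move has probability at most $R^{-12}$.
\item[2.] The set
$$\Lambda_W=\bigl\{\text{assignments $y$ to $W$}:\ \mu(\{v:\ v\text{ applies to }y\})<1/R\bigr\}$$
has at most $q^{|W|}e^{-|W|/(8q)}$ elements, and can be listed in time $2^{\mO(b)}$.
\end{itemize}
The assignments in item 2 may use all $q$ symbols.
\begin{proof}
For a nonempty subset $V$ of the block, consider the following experiment. Choose a uniform binary assignment $y$ to the block. Then, $K$ times, choose a uniform site of $V$ and flip it. Call the result $y'$, and let $\pi(V)$ be the probability that $y$ and $y'$ both lie in $U$. With $|U\rangle=\sum_{y\in U}|y\rangle$ and $X_V=\sum_{i\in V}X_i$,
\be
\pi(V)=2^{-b}\,\langle U|(X_V/|V|)^K|U\rangle.
\ee
Since $K$ is even, this operator is positive semidefinite. The uniform superposition is an eigenvector with eigenvalue $1$. Keeping only its contribution gives the lower bound in
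\be
\label{pibounds}
\alpha^2\leq\pi(V)\leq\alpha.
\ee
The upper bound is the probability that $y\in U$.

Choose $W$ to minimize $\pi(V)/|V|^K$, and write $m=|W|$. Comparing $W$ with the whole block gives $\alpha^2/m^K\leq\alpha/b^K$, so
\be
\label{wbig}
m\geq2^{-a}b=2^{4a+24\kappa}K.
\ee
Let $\mu$ be the distribution of $y'-y$ in the experiment with $V=W$, conditioned on $y,y'\in U$. All these quantities, and then $\Lambda_W$, can be computed exactly from matrices of dimension $2^b$ in time $2^{\mO(b)}$.

For item 1, we use the estimate of lemma 2 of Ref.~\onlinecite{short}. If $K$ flips cancel, they can be matched in pairs acting on equal sites. So each diagonal entry of $(X_W/m)^K$ is at most
$$(K-1)!!\,m^{-K/2}\leq(K/m)^{K/2}.$$
Positive semidefiniteness gives the same bound on every entry. Thus, given $y$, any particular $y'$ has probability at most $(K/m)^{K/2}$. By Eqs.~(\ref{pibounds},\ref{wbig}),
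$$\mu(v)\leq\alpha^{-2}(K/m)^{K/2}\leq2^{2aK}\,2^{-(2a+12\kappa)K}=R^{-12}.$$

For item 2, let $I\subseteq W$ be any set of $\lceil m/(2q)\rceil$ sites. All $K$ flips fall in $I$ with probability $(|I|/m)^K$, and conditioned on this we have the experiment with $V=I$. By the choice of $W$, we have $\pi(I)/\pi(W)\geq(|I|/m)^K$. Therefore
\be
\label{spread}
\mu(\{v:\ v\text{ is supported in }I\})\geq\Bigl(\frac{|I|}m\Bigr)^K\frac{\pi(I)}{\pi(W)}\geq(2q)^{-2K}.
\ee
Each of these moves has at most $K$ sites in its support, so it applies to a uniform binary assignment to $I$ with probability at least $2^{-K}$. Hence there is an assignment to $I$ for which the moves supported in $I$ that apply to it have measure at least $(8q^2)^{-K}\geq1/R$. No extension of this assignment lies in $\Lambda_W$. Since $I$ was arbitrary, lemma \ref{sauer} gives item 2.
\end{proof}
\end{lemma}

Remark: without passing to the subset $W$, Eq.~(\ref{spread}) could lose a factor $\alpha$. The tables would then be too large for either $\cB_k$ or $\cC$ to win.

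\subsection{Proof of Theorem \ref{pre}}
Each of the three sets of sites will be much larger than the previous ones. This lets it absorb the loss of density in lemma \ref{refine}. Define constants for $k=1,2,3$, in this order, by
\be
\label{consts}
a_k=161\kappa+9\sum_{k'<k}\nu_{k'},\qquad \beta_k=2^{5a_k+24\kappa},\qquad L_k=24q^2\,2^{a_k},\qquad \nu_k=L_k\beta_k.
\ee
They depend only on $q$. Let $b_k=\beta_kK$ and $n_k=\nu_kK$.

When $N/K$ is large enough, the hypotheses of lemma \ref{four} hold. Apply it, and fail if no trial succeeds. The sets $A_k$ have density at least $\rho^4/4\geq R^{-161}$, because $R\geq4\cdot10^8$.

Put $U_1=A_1$. For $k=2,3$, obtain $U_k\subseteq A_k$ from lemma \ref{refine} with $D=\bigcup_{k'<k}(U_{k'}-U_{k'})$. Differences of binary assignments to $n$ sites span a space of dimension $n$, so we may take $d=\sum_{k'<k}n_{k'}$. Thus $U_k$ has density at least $2^{-a_kK}$, and
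\be
\label{fine}
|v^TJw|<t/4\qquad\text{for }v\in U_k-U_k,\quad w\in U_{k'}-U_{k'},\quad k\neq k'.
\ee

Split $Y_k$ into $L_k$ blocks of $b_k$ sites. For each block, fix the binary assignment to the rest of $Y_k$ that has the most extensions in $U_k$. These extensions form a set $U$ of assignments to the block, with density at least $2^{-a_kK}$ and with $U-U\subseteq U_k-U_k$. Apply lemma \ref{moves} to get a window $W$, a distribution $\mu$ and a list $\Lambda_W$. Draw $R^{10}$ independent moves from $\mu$. Let $T_k$ be the set of all moves drawn for the blocks of $Y_k$.

Every step takes time $\sO(2^{\mO(K)})$, whether or not the hypotheses on $\theta$ hold. We now check the three items.

Item 1 is Eq.~(\ref{fine}). For item 2, each window has at least $2^{-a_k}b_k$ sites, so the product is at most
$$\exp\Bigl(-\frac{L_k2^{-a_k}b_k}{8q}\Bigr)=e^{-3qb_k}\leq q^{-3b_k}.$$

For item 3, condition on everything before the moves are drawn, and suppose $z|_W\notin\Lambda_W$ for some window of $Y_k$. Given the earlier draws for this window, the next one applies to $z$ and differs from all of them with probability at least
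$$1/R-R^{10}\cdot R^{-12}\geq1/(2R).$$
So the number of distinct moves that apply to $z$ dominates a binomial variable of mean $R^9/2$. By Chebyshev's inequality it is at least $R^8$ with probability at least $0.99$. A union bound over the three values of $k$ and lemma \ref{four} completes the proof.

\section{Proof of Theorem \ref{main}}
\label{proof}
We first bound the resources used by algorithm \ref{full}. The circuits of step {\bf 3} have the following sizes, and we amplify them with the following values of $p$.
\begin{center}
\begin{tabular}{c|c|c|c}
Circuit & Gates & $p$ & Time after amplification\\ \hline
$\cA_k$ & $\sO(q^{b_k})$ & $2^{-L_k}q^{3b_k-N}$ & $\sO(q^{N/2}q^{-b_k/2})$\\
$\cB_k$ & $\sO(R^{20})$ & $R^{41}q^{-N}/400$ & $\sO(q^{N/2}R^{-1/2})$\\
$\cC$ & $\sO(R^{10})$ & $R^{21}q^{-N}$ & $\sO(q^{N/2}R^{-1/2})$
\end{tabular}
\end{center}

For $\cA_k$, pad each list with repeated entries until its length is the next power of two. Prepare a uniform index and look it up in one scan of the list. Each element of $\Lambda_W$ is chosen with probability at least $1/(2|\Lambda_W|)$.

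For $\cB_k$, the filter takes $\sO(R^{20})$ gates. We then use lemma \ref{select} with $j=1$, on the $\mO(R^{20})$ vectors $v-v'$ that are moves. For $\cC$ we use lemma \ref{select} three times. The output of $\cC$ is a state because the $Y_k$ are disjoint.

Since $q^{b_k}\geq R$ and $R^{1/2}\geq2^K$, step {\bf 3} takes time $\sO(q^{N/2}2^{-K})$. It uses $\mO(N+\ell)$ qubits. The classical computer generates the gates as they are needed, by looping over the tables. Steps {\bf 1} and {\bf 2} take time and memory $\sO(2^{\mO(K)})$, which is within the stated bounds once $C_q$ is large enough.

Correctness rests on the next lemma.

\begin{lemma}
\label{cases}
Let $z$ be a ground state. Suppose that $\theta>E_0$, that at most a fraction $10R^{-40}$ of all states have $E<\theta$, and that items 1--3 of theorem \ref{pre} hold for $z$. Then at least one of the seven circuits outputs a ground state with probability at least its listed value of $p$.
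\begin{proof}
Let $S_k$ be the set of states of the form $z+v-v'$, with $v,v'\in T_k$, that have energy less than $\theta$. There are three cases.

\emph{Case 1: for some $k$, $z|_W\in\Lambda_W$ for every window of $Y_k$.} By item 2, $\cA_k$ outputs $z$ with probability at least
$$q^{-N}\prod_W\frac{q^{|W|}}{2|\Lambda_W|}\geq2^{-L_k}q^{3b_k-N}.$$

\emph{Case 2: $|S_k|\geq R$ for some $k$.} By lemma \ref{filter}, the filter in $\cB_k$ produces each $y\in S_k$ with probability at least $R^{40}q^{-N}/400$. For such a $y$, the state $z$ is among the candidates $y-v+v'$, so the output is a ground state. The total probability is at least $R^{41}q^{-N}/400$.

\emph{Case 3: neither of the above.} Let $G_k$ be the set of moves of $T_k$ that apply to $z$. By item 3, $|G_k|\geq R^8$ for each $k$. Since the $Y_k$ are disjoint, there are at least $R^{24}$ distinct states
$$y=z+g_1+g_2+g_3,\qquad g_k\in G_k.$$
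We claim that for each such $y$ and each $k$, the move $g_k$ is among the first $R$ in the order of lemma \ref{select}. The argument is the same for each $k$, so take $k=1$ and write $w=g_2+g_3$.

Consider any $v\in T_1$ such that $y-v$ is a state and $E(y-v)\leq E(y-g_1)$. Put $x=g_1-v$. The vector $z+x$ is a state, since it agrees with $y-v$ on $Y_1$ and with $z$ elsewhere. By Eq.~(\ref{second}),
\be
0\geq E(z+x+w)-E(z+w)=E(z+x)-E_0+x^TJw.
\ee
The last term expands into four interactions between moves from different tables, so $|x^TJw|<t$ by item 1. Hence $E(z+x)<E_0+t=\theta$, which means that $z+x\in S_1$. Different $v$ give different $z+x$, and $|S_1|<R$. So there are fewer than $R$ such $v$, counting $g_1$ itself. This proves the claim.

For each of these $y$, therefore, some choice of $(j_1,j_2,j_3)$ makes $\cC$ output $z$. The total probability is at least $R^{24}\cdot R^{-3}q^{-N}=R^{21}q^{-N}$.
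\end{proof}
\end{lemma}

It remains to check the threshold chosen in step {\bf 1}. Let $\Phi(e)$ be the fraction of states with $E\leq e$.

The states $y$ with $\Phi(E(y))<\rho$ form a fraction less than $\rho$. By a union bound, $\Phi(\theta)\geq\rho$ except with probability $R^{40}\rho=0.01$.

Next let $e'$ be the least energy with $\Phi(e')>10R^{-40}$. Some sample has energy at most $e'$, except with probability $e^{-10}$. In that event $\theta\leq e'$, so at most a fraction $10R^{-40}$ of the states have $E<\theta$. Using $E\leq\theta$ in the first bound and $E<\theta$ in the second is what allows arbitrary degeneracy.

If $\theta=E_0$, step {\bf 1} has already found a ground state. Otherwise, fix a ground state $z$ and apply theorem \ref{pre}, lemma \ref{cases} and lemma \ref{amp}. The total failure probability is at most $0.01+e^{-10}+0.05+0.01<1/3$. Theorem \ref{main} follows.

\section{Discussion}
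Grover search is not optimal for exact pairwise optimization, even when QRAM is forbidden and the number of qubits is linear. In the analysis of the short path algorithm, many states near the ground energy are the case in which no speedup is guaranteed. Here the same states constrain the couplings, through lemma \ref{four}, and so supply the moves. The quantum part of the algorithm is amplitude amplification, nested once. We do not claim a superquadratic advantage over classical algorithms.

The proof uses pairwise interactions in two places. The replica average separates into independent terms, and the interaction $v^TJw$ of two moves does not depend on the state to which they are applied. With cubic terms the second property fails, so moves computed at a typical low energy state could interact strongly at the ground state. Whether corollary \ref{cor} extends to MAX-3-SAT is left open.

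The classical tables are only read sequentially during the quantum computation, but they must be stored. Reaching polynomial total space for arbitrary weights would in particular give a polynomial space algorithm for worst-case Subset Sum with exponent below $N/2$. We do not know of one.

Finally, the tower in the constant comes from Eq.~(\ref{consts}). Lemma \ref{refine} loses a factor exponential in the sizes of the earlier sets of sites, and lemma \ref{moves} then needs exponentially more sites to make up for it. All that this buys is an improvement of the constant $24$ to $1/4$. A cheaper way to gain that factor would remove the top two levels of the tower.

\begin{thebibliography}{99}
\bibitem{grover} L.~K. Grover, \emph{A fast quantum mechanical algorithm for database search}, STOC (1996).
\bibitem{dh} C. D\"urr and P. H{\o}yer, \emph{A quantum algorithm for finding the minimum}, arXiv:quant-ph/9607014.
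\bibitem{short} M.~B. Hastings, \emph{A short path quantum algorithm for exact optimization}, Quantum {\bf 2}, 78 (2018), arXiv:1802.10124.
\bibitem{weaker} M.~B. Hastings, \emph{Weaker assumptions for the short path optimization algorithm}, arXiv:1807.03758.
\bibitem{dalzell} A.~M. Dalzell, N. Pancotti, E.~T. Campbell, and F.~G.~S.~L. Brand\~ao, \emph{Mind the gap: Achieving a super-Grover quantum speedup by jumping to the end}, STOC (2023), arXiv:2212.01513.
\bibitem{lgt} F. Le Gall and S. Tamaki, \emph{Dequantizing short-path quantum algorithms}, arXiv:2604.12131.
\bibitem{tilted} G. Ozgul and S. Chakrabarti, \emph{Super-quadratic quantum speedups for combinatorial optimization via tilted walks}, arXiv:2609.40088.
\bibitem{williams} R. Williams, \emph{A new algorithm for optimal 2-constraint satisfaction and its implications}, Theor. Comput. Sci. {\bf 348}, 357 (2005).
\bibitem{avw} J. Alman and V. Vassilevska Williams, \emph{Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs}, arXiv:2610.06783.
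\bibitem{hyper} J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams, \emph{Finding hypercliques faster than brute force}, arXiv:2611.05082.
\bibitem{ring} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences}, arXiv:2612.34699.
\bibitem{dp} A. Ambainis, K. Balodis, J. Iraids, M. Kokainis, K. Pr\=usis, and J. Vihrovs, \emph{Quantum speedups for exponential-time dynamic programming algorithms}, SODA (2019).
\bibitem{qram} S. Jaques and A.~G. Rattew, \emph{QRAM: A survey and critique}, Quantum {\bf 9}, 1922 (2025).
\bibitem{cns} A. Chailloux, M. Naya-Plasencia, and A. Schrottenloher, \emph{An efficient quantum collision search algorithm and implications on symmetric cryptography}, ASIACRYPT (2017).
\bibitem{hm} A. Helm and A. May, \emph{The power of few qubits and collisions: Subset sum below Grover's bound}, PQCrypto (2020).
\bibitem{hgj} N. Howgrave-Graham and A. Joux, \emph{New generic algorithms for hard knapsacks}, EUROCRYPT (2010).
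\bibitem{mv} D. Micciancio and P. Voulgaris, \emph{A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations}, STOC (2010).
\bibitem{ginibre} J. Ginibre, \emph{General formulation of Griffiths' inequalities}, Commun. Math. Phys. {\bf 16}, 310 (1970).
\bibitem{bhmt} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, \emph{Quantum amplitude amplification and estimation}, Contemp. Math. {\bf 305}, 53 (2002).
\bibitem{km} M.~G. Karpovsky and V.~D. Milman, \emph{Coordinate density of sets of vectors}, Discrete Math. {\bf 24}, 177 (1978).
\end{thebibliography}

\end{document}
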